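# Competition with rematches: controlling the false discovery proportion without discarding correct matches

Claude

*Autonomous unpublished manuscript*

## Abstract

In target-decoy competition, a peptide-spectrum match that loses to a decoy is discarded even when it is correct. Using more decoys sharpens the error estimate but discards more correct matches. We ask whether the losers can be given a rematch. We offer FDP-RM, which keeps each decoy win on the list and lets the defeated spectrum compete again. The resulting list violates the label assumption behind the standard guarantees, and the usual step-up rule no longer controls the false discovery rate on it. Nevertheless, we prove that the stepdown of Luo et al. controls the false discovery proportion on this list in finite samples, with no change to its bounds and no need for calibrated scores. In a calibrated mixture model with $m$ spectra, FDP-RM comes within $O_P(\sqrt m)$ of the largest attainable number of correct discoveries. Every fixed rule that gives each spectrum a single label and satisfies the label assumption falls short by order $m$.

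## 1 Introduction

Target-decoy competition (TDC) is the standard way of controlling errors in the spectrum identification (spectrum-ID) problem [5]. Each spectrum is searched against a target database of peptides, which yields a peptide-spectrum match (PSM) and a score. The spectrum is also searched against a shuffled decoy database. A PSM can be reported only if it outscores its decoy, and the decoy wins are used to estimate the number of incorrect target wins. With a $+1$ correction this controls the false discovery rate (FDR) [8], as does the knockoff filter of Barber and Candès [1].

The FDR is only the mean of the false discovery proportion (FDP). Luo et al. [17] therefore introduced FDP-SD, a stepdown procedure whose FDP $Q$ satisfies $P(Q>\alpha)\le\gamma$. It builds on work of Guo and Romano [7]. The same guarantee can be obtained from the simultaneous bands of Katsevich and Ramdas [10] or Ebadi et al. [3].

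To fit spectrum-ID into their framework, Luo et al. count a PSM as a true null whenever its decoy wins, even if the target search found the right peptide. Those correct PSMs are lost. This loss also limits the usefulness of multiple decoys. Competing against $K$ decoys reduces the safety margin that FDP control requires, but it gives a correct PSM $K$ chances to be eliminated.

Can a defeated PSM instead be allowed to compete again? We show that it can.

- With a suitable rematch rule, the bounds of FDP-SD remain valid in finite samples (Theorem 1). Given enough decoys, no PSM is eliminated, and the reported list is an initial segment of the original target-only list.
- The stepdown form of TDC controls the FDR after rematches (Corollary 1), whereas TDC itself does not (Proposition 1).
- Simply letting a PSM survive a loss to a few of its decoys, as existing multiple-decoy labels do, can inflate the FDP by an unbounded factor (Proposition 2).
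- Rematches attain the optimal power up to $O_P(\sqrt m)$. Single-match rules incur an explicit loss of order $m$ (Theorem 3).

The loss of correct PSMs was pointed out by Keich, Kertesz-Farkas and Noble, whose mix-max procedure estimates the FDR of the target-only list [11, 12]. It requires calibrated scores and an estimate of the proportion of foreign spectra. Averaged TDC [13, 14] uses several decoys in spectrum-ID. To our knowledge, neither has a finite-sample guarantee. The multiple-decoy guarantees of Emery et al. [6], Luo et al. [17] and Lee et al. [15] concern null hypotheses whose target score is exchangeable with its decoys. That does not describe a spectrum whose generating peptide is in the database.

## 2 The model

We use the spectrum-ID model of [11, 12, 17], with $d\le\infty$ decoy databases. For spectrum $i=1,\dots,m$:

- $X_i$ is the score of its generating peptide. We set $X_i=-\infty$ if that peptide is not in the target database. The spectrum is then *foreign*, and otherwise it is *native*.
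- $Y_i$ is the best score among the other target peptides.
- $\tilde Z_i^1,\dots,\tilde Z_i^d$ are its best scores in the decoy databases.

We observe the decoy scores and $Z_i=X_i\vee Y_i$. The target PSM is *incorrect* if $Y_i>X_i$. For a PSM that beats its decoy, this agrees with the definition in [17]. We assume throughout that the finite scores are almost surely distinct.

**Assumption 1.** Conditional on $(X_1,\dots,X_m)$, the $m$ vectors $(Y_i,\tilde Z_i^1,\dots,\tilde Z_i^d)$ are independent, and each is exchangeable.

The $X_i$ are arbitrary, and the null distributions may be unknown and spectrum-specific.

A competition produces a list of target wins and decoy wins, sorted by decreasing score. We pad its end with infinitely many decoy wins. Let $T_c$ be the number of target wins before the $c$th decoy win, and let $V_c$ be the number of those that are incorrect. The FDP of an empty list is $0$.

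Earlier analyses rely on the following *label assumption*. There is a possibly random set $\mathcal N$ of null entries that contains every incorrect target win. Conditional on $\mathcal N$, the winning scores and the other labels, the entries of $\mathcal N$ are independently target or decoy wins, with odds $1:K$. This holds for TDC with $K=1$. It also holds for the *max method*, in which a PSM must beat $K$ decoys. It will not hold for our list.

## 3 Controlling the FDP

### 3.1 Luo et al.'s approach to FDP control

Fix $\alpha,\gamma\in(0,1)$. Consider independent coin tosses that land heads with probability $1/(K+1)$. Let $U_c$ be the number of heads before the $c$th tail, and put

$$b_c=\min\{b\in\{0,1,\dots\}:P(U_c>b)\le\gamma\}.$$

Under the label assumption, $P(V_c>b_c)\le\gamma$ for each fixed $c$. This is the negative binomial bound of Janson and Su [9].

At a position with $T$ target wins and $D$ decoy wins, FDP-SD requires

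$$P\left[\operatorname{Bin}\left(\lfloor\alpha T\rfloor+1+D,\tfrac{K}{K+1}\right)\le D\right]\le\gamma .$$

The left side equals $P(U_{D+1}>\lfloor\alpha T\rfloor)$, so the requirement is $\alpha T\ge b_{D+1}$. FDP-SD starts at the first position where this can hold and stops at the first violation. Equivalently, it computes

$$\kappa=\min\{c\ge1:\alpha T_c<b_{c+1}\}. \tag{1}$$

It reports the $T_\kappa$ target wins before the $\kappa$th decoy win if $\alpha T_\kappa\ge b_\kappa$, and otherwise it reports nothing. The last condition is automatic when $\kappa\ge2$.

### 3.2 FDP-RM: stepdown with rematches

Fix a positive integer $K\le d$. Each spectrum starts with a *pool* consisting of its first $K$ decoy scores, and plays as follows.

1. If $Z_i$ exceeds every score in the pool, record a target win with score $Z_i$ and retire the spectrum.
2. Otherwise, record a decoy win with the largest score $s$ in the pool, and remove $s$ from the pool.
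3. Go through the unused decoys in order until one scores below $s$, ignoring those that score above it. Add that decoy to the pool and return to step 1. If the decoys run out, retire the spectrum.

The *rematch list* consists of all the recorded wins, sorted by decreasing score. FDP-RM applies the rule of Section 3.1 to this list.

When $K=1$, the decoy wins of a spectrum are the successive record lows of its decoy sequence that exceed $Z_i$. For example, a target score of $5$ and decoy scores $7,9,6,2$ give decoy wins at $7$ and $6$, followed by a target win at $5$.

A spectrum yields a target win exactly when $Z_i$ beats at least $K$ of its $d$ decoys. Thus $d=K$ recovers FDP-SD with the max method, whereas with $d=\infty$ every PSM eventually wins.

**Theorem 1.** Under Assumption 1, the FDP $Q$ of FDP-RM satisfies $P(Q>\alpha)\le\gamma$.

The proof in [17] conditions on the positions of the correct PSMs, which reduces the error event to one at a fixed position. That argument is unavailable here. An incorrect target win cancels the later matches of its spectrum, and may cancel a correct PSM, so the positions depend on the labels. We show instead that the bound $b_c$ remains valid at every stepdown index.

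**Theorem 2.** Suppose Assumption 1 holds. Let $\tau_c\to\infty$ be any deterministic sequence, and for the rematch list let $\kappa=\min\{c\ge1:T_c<\tau_c\}$. Then

$$P(V_\kappa>b_\kappa)\le\gamma\qquad\text{and}\qquad E(V_\kappa/\kappa)\le1/K .$$

The proof is in Section 7.2. Theorem 1 follows by taking $\tau_c=b_{c+1}/\alpha$, because $Q>\alpha$ then implies $V_\kappa>\alpha T_\kappa\ge b_\kappa$.

## 4 Extension and Limitations

### 4.1 Controlling the FDR with rematches

Replacing the quantile $b_c$ by the mean $c/K$ gives the stepdown form of TDC.

**Corollary 1.** Suppose Assumption 1 holds, and let $\kappa=\min\{c\ge1:K\alpha T_c<c+1\}$. Report the first $T_\kappa$ target wins of the rematch list if $K\alpha T_\kappa\ge\kappa$, and otherwise report nothing. Then $E(Q)\le\alpha$. Moreover, with probability at least $1-\gamma$, at most $b_\kappa$ of the reported PSMs are incorrect.

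*Proof.* We have $Q\le\alpha KV_\kappa/\kappa$, so both claims follow from Theorem 2. ∎

### 4.2 The stepdown cannot be replaced by TDC

With $K=1$, TDC cuts the list at the *last* position where $D+1\le\alpha T$.

**Proposition 1.** Let $K=1$ and $d=\infty$. There is a sequence of levels $\alpha$ and instances satisfying Assumption 1 along which TDC, applied to the rematch list, has

$$E(Q)/\alpha\to1+\frac1{16e}.$$

TDC controls the FDR under the label assumption. It follows that, in general, no choice of $\mathcal N$ makes the rematch list satisfy that assumption.

### 4.3 Rank thresholds cannot replace rematches

The multiple-decoy FDP-SD of [17], which follows [6], uses a finite $d$ and two thresholds $1\le j_1\le j_2\le d$. A spectrum is a target win if fewer than $j_1$ decoys beat it, and a decoy win if at least $j_2$ do. Otherwise it is ignored. Its winning score is one of its $d+1$ observed scores, and the bounds use $K=(d+1-j_2)/j_1$. The max method is the case $j_2=1$.

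The guarantee for this procedure assumes that the rank of a true null target score is uniform. In spectrum-ID that assumption can fail, and every choice other than the max method then loses control.

**Proposition 2.** Fix $d$, $\gamma$ and $j_1\le j_2$ with $j_2\ge2$. For all small $\alpha$ there are instances satisfying Assumption 1 in which the multiple-decoy FDP-SD has

$$\liminf_{m\to\infty}P\left(Q>\tfrac12\alpha^{2/3}\right)\ge1-O(\alpha^{1/3}).$$

Both propositions are proved in Section 7.3.

## 5 Power in the Calibrated Mixture Model

To compare power we suppose that the scores are calibrated. All the $Y_i$ and $\tilde Z_i^j$ are i.i.d. uniform on $(0,1)$, and the $X_i$ are i.i.d. and independent of them. We call $1-s$ the p-value of a score $s$. Let $x_i$ be the p-value of $X_i$, with $x_i=1$ for a foreign spectrum.

Suppose that $x_i$ has mass $\pi_0\ge0$ at $1$, and that its remaining mass has density $g$ on $(0,1)$. The p-values of correct and of incorrect PSMs then have the respective sub-densities

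$$a(u)=(1-u)g(u),\qquad n(u)=P(x_i>u).$$

Let $A(t)=\int_0^ta$, $N(t)=\int_0^tn$ and $H=A+N$.

**Assumption 2.** The scores follow this model, and $g$ is continuous and positive on $(0,1)$. The ratio $r=n/a$ is strictly increasing with $r(0+)=0$. Finally, $N(1)>\alpha$.

For example, this holds when $g(u)=(1-\pi_0)\beta u^{\beta-1}$ with $0<\beta<1$ and $\alpha\le\pi_0<1$.

Put $\theta=\alpha/(1-\alpha)$. Since $(N-\alpha H)'=(1-\alpha)a(r-\theta)$, the function $N-\alpha H$ has a unique root $t_*\in(0,1)$. It is negative before $t_*$ and positive after it, and $r_*=r(t_*)>\theta$. Define

$$A_*=A(t_*),\qquad w=\frac{r_*a-n}{r_*-\theta},\qquad \Delta_K=\int_0^{t_*}\left[1-(1-u)^K\right]w(u)\,du .$$

The function $w$ is positive on $(0,t_*)$, and its integral over that interval is $A_*$. Hence $\Delta_K>0$ for every $K>0$, and $\Delta_K\uparrow A_*$ as $K\to\infty$.

A *single-match rule* assigns each spectrum one label $L_i\in\{1,0,-1\}$, standing for a target win, an ignored spectrum and a decoy win. The label is a fixed function of the spectrum's target score, any number of its decoy scores, and its own independent randomization. For real $K>0$, we call the rule *$K$-balanced* if

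$$K\,P(L_i=1,\ Y_i>X_i\mid X_i)\le P(L_i=-1\mid X_i). \tag{2}$$

Any rule that satisfies the label assumption conditional on the $X_i$ is $K$-balanced, because $\mathcal N$ contains the incorrect target wins.

**Theorem 3.** Suppose Assumption 2 holds and $m\to\infty$. Let $T$ be the number of reported PSMs, and let $T'$ be the number of those that are correct.

(a) Every procedure satisfies $T'\,1_{\{Q\le\alpha\}}\le mA_*+O_P(\sqrt m)$.

(b) Every procedure that selects its discoveries from the target wins of a $K$-balanced single-match rule satisfies

$$T'\,1_{\{Q\le\alpha\}}\le m(A_*-\Delta_K)+O_P(\sqrt m).$$

(c) FDP-RM with $d=\infty$ and any fixed $K$ satisfies $T'=mA_*+O_P(\sqrt m)$. Moreover,

$$\frac{Q-\alpha}{\sqrt{\alpha(1+1/K)/T}}$$

converges in distribution to a normal variable with mean $-z_\gamma$ and variance $1$, where $z_\gamma$ is the standard normal $1-\gamma$ quantile. In particular, $P(Q>\alpha)\to\gamma$.

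Part (b) allows the selection to use all the data. It therefore covers FDP-SD, its randomized version and the band procedures of [3, 10], with either one decoy or the max method. It also covers any other way of selecting from the same target wins.

The loss is small for one decoy and a small $\alpha$, since $\Delta_K\le Kt_*A_*$ for $K\ge1$. It matters more as decoys are added. For instance, take $g(u)=1/(2\sqrt u)$ and $\alpha=0.1$. Then $\Delta_K/A_*$ is about $0.2\%$ for $K=1$ and $4.4\%$ for $K=20$. FDP-RM avoids both losses. By part (c), moving from $K=1$ to $K=20$ also reduces its asymptotic safety margin below $\alpha$ by about $28\%$.

## 6 Discussion

For single-match rules, discarding correct PSMs is a cost of the label assumption. FDP control itself does not require it.

Rematches need few additional searches. A rematch can only produce a lower score, so it need not be played until the stepdown has passed the decoy win that prompted it. In the model of Section 5 there are asymptotically $KmN(t_*)\le K\alpha m$ such wins. A win with p-value $u$ requires $1/(1-u)$ searches on average. The initial $Km$ decoy searches therefore grow by an asymptotic fraction of at most $\alpha/(1-t_*)$. Drawing null scores on demand is reminiscent of the sequential p-values of Besag and Clifford [2], although they sample until the observation has been beaten a fixed number of times.

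Our results are theoretical, and we have not evaluated FDP-RM on experimental data. Like the analysis in [17], ours assumes independence across spectra, which real PSMs can violate [16]. Rematches add decoy wins as well as target wins, so FDP-RM need not report more than FDP-SD on every dataset. Finally, we have not shown that the randomized bounds of [17] remain valid after rematches.

## 7 Supplementary Material

### 7.1 The procedure in algorithmic format

**Algorithm (FDP-RM).** The input is $\alpha$, $\gamma$, $K$, the target scores and access to the decoy databases.

1. Play the first match of each spectrum and put the recorded wins in a queue. Set $T=D=0$.
2. While the queue is not empty, remove its highest-scoring entry.
   - If it is a target win, add its PSM to the candidate list and increase $T$ by one.
   - If it is a decoy win and $\alpha T<b_{D+2}$, go to step 3.
   - Otherwise, increase $D$ by one. If the pool of that spectrum can be refilled, play the rematch and add its result to the queue.
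3. Report the candidate list if $\alpha T\ge b_{D+1}$. Otherwise report nothing.

### 7.2 Proof of Theorem 2

We first represent the rematch list by coin tosses. We then show that $P(\kappa>c\mid U_c=v)$ is nondecreasing in $v$, and finish by comparing consecutive values of $c$.

#### The coin representation

Fix a spectrum and drop the index $i$. Consider an auxiliary process that does not involve $X$. Its first pool is $\{Y,\tilde Z^1,\dots,\tilde Z^K\}$. At step $j$ it removes the largest score $s_j$ from the pool, whether or not that score is $Y$. It replaces $s_j$ with the next unused decoy below $s_j$, and it ends when there is none.

This gives a decreasing sequence $s=(s_j)$ of length $\ell\le\infty$. Let $J$ be the index with $s_J=Y$, and set $J=\infty$ if there is no such index.

**Lemma 1.** For $j\le\ell$, we have $P(J=j\mid X_1,\dots,X_m,\,s,\,J\ge j)=1/(K+1)$.

*Proof.* Give $Y$ the index $0$. The event $\{\ell\ge j,\ J\ge j\}$ is the disjoint union of the events $E_I$ that the $j$th pool has index set $I$, where $0\in I$ and $|I|=K+1$.

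On $E_I$, every score indexed by $I$ is below all of $s_1,\dots,s_{j-1}$. Permuting these $K+1$ scores therefore changes no earlier removal or replacement. The later values of $s$ depend only on the unordered $j$th pool and the unused decoys. Thus the permutation preserves both $E_I$ and the whole sequence $s$. By exchangeability, each index in $I$ is conditionally equally likely to hold the largest score in the pool. ∎

Let $k=\#\{j\le\ell:s_j>X\}$. If $J$ is finite and $J\le k$, the spectrum records decoy wins at $s_1,\dots,s_{J-1}$ and an incorrect target win at $s_J$. Otherwise it records decoy wins at $s_1,\dots,s_k$, followed by a correct target win at $X$ if $k<\ell$.

Condition on all the $X_i$ and all the sequences $s$. Give each spectrum a *coin entry* at each of $s_1,\dots,s_k$, and a *sure entry* at $X$ if $k<\ell$. Sort all the entries by decreasing score, and call the result the *schedule*.

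By Lemma 1 and independence across spectra, the rematch list is distributed as the result of reading the schedule in order, as follows.

- An entry of a retired spectrum is skipped.
- A sure entry gives a correct target win and retires its spectrum.
- A coin entry uses the next toss of the coin in Section 3.1. Tails gives a decoy win. Heads gives an incorrect target win and retires the spectrum.

In this representation $V_c\le U_c$, with equality whenever the list has at least $c$ decoy wins before padding.

It suffices to prove Theorem 2 for finite $d$. Indeed, the probability that $Y_i$ beats fewer than $K$ of the first $d$ decoys is $K/(d+1)$. So with infinitely many decoys, the list built from the first $d$ of them is almost surely the full list for all large $d$, and bounded convergence applies.

The schedule is now finite. Append infinitely many *virtual* spectra with one coin entry each, so that every toss is used, and number the entries $1,2,\dots$. Target wins of virtual spectra are not counted in $T_c$ or $V_c$. For the rest of the proof this schedule is fixed.

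#### Monotonicity in the number of heads

Read a schedule using a finite word of heads and tails, followed by tails forever. Let $\omega_i$ be the number of the entry at which spectrum $i$ receives heads, with $\omega_i=\infty$ if there is none. The vector $\omega$ determines the list. Call a bounded function $f$ *monotone* if $f(\omega')\ge f(\omega)$ whenever $\omega'\le\omega$ coordinatewise.

Each $T_c$ is monotone. To see this, suppose $\omega'\le\omega$. The decoy wins under $\omega'$ form a subset of those under $\omega$, so the $c$th decoy win comes no earlier. In addition, every spectrum with a target win under $\omega$ has one no later under $\omega'$.

Changing a single toss can reassign all later tosses to different spectra, so this does not make $T_c$ monotone in the tosses. The next lemma provides monotonicity on average. It plays the role that Efron's theorem [4] plays for increasing functions of independent variables conditioned on their sum.

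Write $E^S_{v,u}$ for expectation when the schedule $S$ is read using a uniformly random word with $v$ heads and $u$ tails.

**Lemma 2.** For every schedule $S$, monotone $f$ and $v,u\ge0$,

$$E^S_{v,u}f\le E^S_{v+1,u}f .$$

*Proof.* Terms with a zero coefficient are omitted throughout. Let $S-i$ be the schedule with all entries of spectrum $i$ deleted. Entries keep their numbers after deletions.

Let $e$ be the first coin entry of $S$, let $j$ be its spectrum, and let $S'$ be $S$ with only $e$ deleted. Let $f^e$ be $f$ with $\omega_j$ fixed at $e$, which is again monotone. Conditioning on the first toss gives, for $v+u\ge1$,

$$E^S_{v,u}f=\frac v{v+u}E^{S-j}_{v-1,u}f^e+\frac u{v+u}E^{S'}_{v,u-1}f. \tag{3}$$

Replacing the last toss of the word by tails cannot increase $f$. Conditioning on that toss gives

$$\frac v{v+u}E^S_{v-1,u}f+\frac u{v+u}E^S_{v,u-1}f\le E^S_{v,u}f. \tag{4}$$

*Step 1: deleting a spectrum.* We claim that if $f$ is monotone and does not depend on $\omega_i$, then

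$$E^S_{v,u}f\le E^{S-i}_{v,u}f. \tag{5}$$

We use induction on $v+u$, simultaneously for all schedules and all such $f$. The case $v+u=0$ is an equality.

If $j\ne i$, then $e$ is also the first coin entry of $S-i$. Expand both sides by (3) and apply the induction hypothesis to each term.

If $j=i$, then $f^e=f$ and $S'-i=S-i$. By (3), the induction hypothesis and (4),

$$E^S_{v,u}f\le\frac v{v+u}E^{S-i}_{v-1,u}f+\frac u{v+u}E^{S-i}_{v,u-1}f\le E^{S-i}_{v,u}f .$$

*Step 2: replacing a tail by a head.* We claim that every monotone $f$ satisfies

$$E^S_{v,u+1}f\le E^S_{v+1,u}f. \tag{6}$$

We again use induction on $v+u$. By (3),

$$\begin{aligned}
(v+u+1)\left(E^S_{v+1,u}f-E^S_{v,u+1}f\right)
={}&v\left(E^{S-j}_{v,u}f^e-E^{S-j}_{v-1,u+1}f^e\right)\\
&+u\left(E^{S'}_{v+1,u-1}f-E^{S'}_{v,u}f\right)\\
&+\left(E^{S-j}_{v,u}f^e-E^{S'}_{v,u}f\right).
\end{aligned}$$

The first two terms are absent when $v+u=0$, and otherwise they are nonnegative by induction. For the third, note that $\omega_j>e$ under $S'$, so $f\le f^e$ there. Since $f^e$ does not depend on $\omega_j$, (5) gives

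$$E^{S'}_{v,u}f\le E^{S'}_{v,u}f^e\le E^{S-j}_{v,u}f^e .$$

This proves (6).

*Step 3: adding a head.* By (4) and then (6),

$$E^S_{v+1,u}f\ge\frac{v+1}{v+u+1}E^S_{v,u}f+\frac u{v+u+1}E^S_{v+1,u-1}f\ge E^S_{v,u}f .\qquad∎$$

**Corollary 2.** The function $G_c(v)=P(\kappa>c\mid U_c=v)$ is nondecreasing in $v$.

*Proof.* Given $U_c=v$, the tosses begin with a uniformly random word of $v$ heads and $c-1$ tails, followed by a tail. These tosses determine $T_1,\dots,T_c$. Hence $G_c(v)=E^S_{v,c-1}f$, where $f=\prod_{j\le c}1_{\{T_j\ge\tau_j\}}$ is monotone. Apply Lemma 2. ∎

#### Completing the proof

The index $\kappa$ is bounded, because $T_c\le m$ and $\tau_c\to\infty$. The increment $U_{c+1}-U_c$ is distributed as $U_1$ and is independent of the tosses up to the $c$th tail. Those tosses determine both $U_c$ and the event $\{\kappa>c\}$.

For functions $\varphi_c$ of at most linear growth, put $h_c(v)=E\varphi_{c+1}(v+U_1)-\varphi_c(v)$. Telescoping gives

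$$E\varphi_\kappa(U_\kappa)=E\varphi_1(U_1)+\sum_{c\ge1}E\left[G_c(U_c)h_c(U_c)\right]. \tag{7}$$

Suppose that $E\varphi_c(U_c)$ does not depend on $c$, so that $Eh_c(U_c)=0$. Suppose also that there is an integer $v_c\ge0$ such that $h_c(v)\ge0$ for $v<v_c$ and $h_c(v)\le0$ for $v>v_c$. Corollary 2 then gives

$$E\left[G_c(U_c)h_c(U_c)\right]=E\left[\big(G_c(U_c)-G_c(v_c)\big)h_c(U_c)\right]\le0,$$

as in the proof of the Neyman–Pearson lemma. By (7), $E\varphi_\kappa(U_\kappa)\le E\varphi_1(U_1)$. We apply this twice.

First take $\varphi_c(v)=1_{\{v>b_c\}}+\rho_c1_{\{v=b_c\}}$, where $\rho_c\in[0,1)$ is chosen so that $E\varphi_c(U_c)=\gamma$. Since $0\le\varphi_{c+1}\le1$, the sign condition holds with $v_c=b_c$. Therefore

$$P(V_\kappa>b_\kappa)\le P(U_\kappa>b_\kappa)\le E\varphi_\kappa(U_\kappa)\le\gamma .$$

Next take $\varphi_c(v)=v/c$, so that $E\varphi_c(U_c)=1/K$. Here $h_c(v)=(1/K-v/c)/(c+1)$, and the sign condition holds with $v_c=\lfloor c/K\rfloor$. Therefore $E(V_\kappa/\kappa)\le E(U_\kappa/\kappa)\le1/K$.

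Averaging over the schedule proves Theorem 2. ∎

**Remark 1.** We will use a standard property of record values. Suppose that $d=\infty$ and that the null scores of a spectrum are i.i.d. with continuous distribution function $F$. Given $s_1,\dots,s_j$, the next auxiliary pool is distributed as an unordered sample of size $K+1$ from $F$ conditioned to lie below $s_j$. Consequently, the points $-\log F(s_j)$ form a Poisson process of rate $K+1$.

### 7.3 Proofs of Propositions 1 and 2

In both constructions the null scores of spectrum $i$ are i.i.d. uniform on $(-i,-i+1/2)$, and $X_i<-i+1$. All the entries of spectrum $i$ therefore precede those of spectrum $i+1$.

#### Proof of Proposition 1

Call spectrum $i$ *certain* if $X_i=-i+3/4$, so that it immediately gives a correct target win. Let $\nu>M+2$ be positive integers and let $\alpha=1/\nu$. Take the following spectra, in order:

1. $\nu$ certain spectra;
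2. one native spectrum with $F(X)=e^{-1/2}$, where $F$ is its null distribution function, followed by one foreign spectrum;
3. $\nu$ certain spectra;
4. $M$ foreign spectra.

Let $B$ be the event that the second group produces at most one decoy win. Since $m<3\nu$, TDC's cutoff precedes the second decoy win.

On $B$ we have $2\nu\le T_2\le2\nu+M+2$, so $Q=V_2/T_2$. Off $B$ we have $\nu\le T_1\le T_2\le\nu+2<2\nu$, so $Q=V_1/T_1$.

In the coin representation, $U_c\wedge M\le V_c\le U_c$. Letting $\nu\to\infty$ and then $M\to\infty$, dominated convergence gives

$$E(Q)/\alpha\to E\left[\tfrac12U_21_B+U_11_{B^c}\right]=1+\tfrac12E\left[(U_2-2U_1)1_B\right].$$

Condition on the word of tosses used by the second group. If it consists of $h$ heads and no tail, the conditional mean of $U_2-2U_1$ is $-h$. If it consists of $h$ heads, a tail and then $h'$ heads, the conditional mean is $h'+1-h$.

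Let $k$ be the number of coin entries of the native spectrum in the second group. The possibilities are as follows.

| $k$ | Words in $B$, with their probabilities | $E[(U_2-2U_1)1_B\mid k]$ |
|---|---|---|
| $0$ | H (1/2), TH (1/4) | $-1/2+1/2=0$ |
| $1$ | HH (1/4), HTH (1/8), TH (1/4) | $-1/2+1/8+1/2=1/8$ |
| $\ge2$ | HH (1/4), HTH (1/8), THH (1/8) | $-1/2+1/8+3/8=0$ |

By Remark 1, $k$ is Poisson with mean $1$. Thus $P(k=1)=1/e$, and the limit is $1+1/(16e)$. ∎

#### Proof of Proposition 2

Let $q=\alpha^{2/3}$, and let each $X_i$ be the $1-q$ quantile of its null distribution. The order of the spectra is deterministic and their labels are i.i.d. A decoy win requires at least two decoys above $X_i$, while a spectrum with no decoy above $X_i$ is a target win. Hence

$$P(L_i=-1)\le\binom d2q^2,\qquad P(L_i=1)\ge(1-q)^d,\qquad P(L_i=1,\ Y_i>X_i)\ge q(1-q)^d .$$

Let $D_i$ be the number of decoy wins in the first $i$ positions. Whether or not the ignored spectra are removed first, $D_i/i$ is a running mean of i.i.d. indicators with mean $O(q^2)$, and so it is a reverse martingale. The maximal inequality gives $P(\sup_iD_i/i>\varepsilon)\le E(D_1)/\varepsilon=O(q^2/\varepsilon)$.

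By Markov's inequality, $b_c\le Cc$ with $C=\max\{1,1/(K\gamma)\}$. Take $\varepsilon=\alpha/(4C)$. With probability $1-O(\alpha^{1/3})$ we have $D_i\le\varepsilon i$ for all $i$. On that event, every $i$ with $D_i\ge1$ satisfies

$$b_{D_i+1}\le2CD_i\le\alpha i/2\le\alpha(i-D_i).$$

Positions with $D_i=0$ satisfy the stepdown's requirement from its starting index onward. So on this event, for large $m$, all the target wins are reported. By the law of large numbers, the proportion of incorrect target wins converges to a limit of at least $q(1-q)^d$. This exceeds $q/2$ when $\alpha$ is small. ∎

### 7.4 Proof of Theorem 3

Let $p_i=1-Z_i$. The $p_i$ are i.i.d. with distribution function $H$.

#### Parts (a) and (b)

Define

$$\eta_i=\frac{r_*1_{\{X_i>Y_i\}}-1_{\{Y_i>X_i\}}}{r_*-\theta}.$$

Let $\mathcal R$ be the reported set and let $V=T-T'$. If $Q\le\alpha$ then $V\le\theta T'$, and so

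$$T'\le\frac{r_*T'-V}{r_*-\theta}=\sum_{i\in\mathcal R}\eta_i .$$

Condition on all the observed scores and any randomization. Then $\mathcal R$ is fixed, and the $\eta_i$ are bounded and independent with means

$$\mu_i=\frac{w(p_i)}{a(p_i)+n(p_i)}.$$

By Chebyshev's inequality, $\sum_{i\in\mathcal R}(\eta_i-\mu_i)=O_P(\sqrt m)$.

In part (a), set $L_i=1$ for all $i$. In both parts, let $f(u)=P(L_i=1\mid p_i=u)$. Since $\mu_i>0$ exactly when $p_i<t_*$,

$$\sum_{i\in\mathcal R}\mu_i\le\sum_{i=1}^m\mu_i1_{\{L_i=1,\ p_i<t_*\}}=m\int_0^{t_*}fw+O_P(\sqrt m). \tag{8}$$

Taking $f\equiv1$ proves (a).

For (b), let $\Phi(x)=\int_0^xf$. The decoys and the randomization are independent of $(X_i,Y_i)$. So, given $x_i=x\in(0,1)$, an incorrect target win has probability $\Phi(x)$ and a correct one has probability $(1-x)f(x)$. Since $g>0$, condition (2) implies that for almost every $x\in(0,1)$,

$$K\Phi(x)\le1-\Phi(x)-(1-x)f(x).$$

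Equivalently,

$$\frac d{dx}\left[(1-x)^{-K-1}\Phi(x)\right]\le(1-x)^{-K-2}.$$

Integrating gives

$$\int_0^xf\le\frac{1-(1-x)^{K+1}}{K+1}=\int_0^x(1-u)^K\,du. \tag{9}$$

On $(0,t_*)$, the function $w=n\,(r_*/r-1)/(r_*-\theta)$ is positive and decreasing. Hence $w1_{(0,t_*)}$ is a positive mixture of indicators of intervals $(0,x)$, and (9) yields

$$\int_0^{t_*}fw\le\int_0^{t_*}(1-u)^Kw(u)\,du=A_*-\Delta_K .$$

Together with (8), this proves (b).

#### Part (c)

Let $T(t)$, $V(t)$ and $D(t)$ count the target wins, incorrect target wins and decoy wins with p-value at most $t$, before padding. Because $d=\infty$, every PSM is a target win. The Dvoretzky–Kiefer–Wolfowitz inequality, $P(\sup_t|F_m(t)-F(t)|>\varepsilon)\le2e^{-2m\varepsilon^2}$ for an empirical distribution function $F_m$, therefore gives

$$\sup_t|T(t)-mH(t)|+\sup_t|V(t)-mN(t)|=O_P(\sqrt m). \tag{10}$$

A coin entry that is not skipped is $K$ times as likely to give tails as heads, so $ED(t)=K\,EV(t)$. By the law of large numbers, $D(t)/m\to KN(t)$. The convergence is uniform in $t$, since $D$ is monotone and $N$ is continuous.

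Let $\kappa$ be as in (1), and let $\hat t$ be the p-value of the $\kappa$th decoy win. Set $\hat t=1$ if that win belongs to the padding. We first show that $\hat t\to t_*$ in probability.

*The stepdown does not stop near zero.* A stop at a p-value $t<1$ requires $D(t)\ge1$ and

$$\alpha T(t)<b_{D(t)+1}\le\frac{2D(t)}{K\gamma}. \tag{11}$$

By Remark 1, $D(t)\le\Pi\big(-(K+1)m\log(1-t)\big)$ for a unit-rate Poisson process $\Pi$. Since $\sup_{s>0}\Pi(s)/s$ is almost surely finite,

$$\sup_{0<t\le1/2}\frac{D(t)}{mt}=O_P(1). \tag{12}$$

The order statistics $H(p_{(j)})$ can be represented as $\Gamma_j/\Gamma_{m+1}$, where the $\Gamma_j$ are partial sums of independent standard exponentials. Since $\sup_j\Gamma_{j+1}/j$ is almost surely finite,

$$\sup_{t\ge p_{(1)}}\frac{mH(t)}{T(t)}=O_P(1). \tag{13}$$

The conditions $r(0+)=0$ and $n(0+)=1$ imply $H(t)/t\to\infty$ as $t\downarrow0$. Hence $mp_{(1)}\to0$ in probability. By (12), $D(p_{(1)})=0$ with probability tending to one.

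On that event, (11)–(13) show that a stop at some $t\le\varepsilon\le1/2$ requires

$$\frac{K\alpha\gamma}{2}<O_P(1)\sup_{0<t\le\varepsilon}\frac t{H(t)},$$

where the $O_P(1)$ term does not depend on $\varepsilon$. Therefore $\lim_{\varepsilon\downarrow0}\limsup_mP(\hat t\le\varepsilon)=0$.

*The stepdown stops near $t_*$.* Since $b_c/c\to1/K$,

$$\frac{\alpha T(t)-b_{D(t)+1}}m\to\alpha H(t)-N(t)$$

in probability, uniformly on $[\varepsilon,1]$. For small $\varepsilon$, the limit is positive on $[\varepsilon,t_*-\varepsilon]$ and negative on $[t_*+\varepsilon/2,t_*+\varepsilon]$. The latter interval contains a decoy win with probability tending to one. It follows that $\hat t\to t_*$ and $\kappa/m\to KN(t_*)>0$ in probability.

*The limit distribution.* With probability tending to one, $\kappa\ge2$ and $\hat t<1$. In that case

$$T=T(\hat t),\qquad V=V(\hat t)=U_\kappa,\qquad b_\kappa\le\alpha T<b_{\kappa+1}.$$

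The increments of $U_c$ are i.i.d. with mean $1/K$ and variance $\sigma^2=(K+1)/K^2$. By the central limit theorem,

$$b_c=c/K+z_\gamma\sigma\sqrt c+o(\sqrt c).$$

Anscombe's theorem states that the central limit theorem for i.i.d. sums remains valid at any random index $\kappa$ for which $\kappa/m$ converges in probability to a positive constant. Hence

$$\frac{V-\alpha T}{\sigma\sqrt\kappa}=\frac{U_\kappa-\kappa/K}{\sigma\sqrt\kappa}-z_\gamma+o_P(1)$$

is asymptotically normal with mean $-z_\gamma$ and variance $1$. Since $\sigma^2\kappa=(1+1/K)\alpha T\,(1+o_P(1))$, this is the stated limit for $Q$.

*The number of correct discoveries.* The last display and (10) give $N(\hat t)-\alpha H(\hat t)=O_P(m^{-1/2})$. The derivative of $N-\alpha H$ at $t_*$ is positive, so $\hat t-t_*=O_P(m^{-1/2})$. Using (10) once more,

$$T'=mA(\hat t)+O_P(\sqrt m)=mA_*+O_P(\sqrt m).\qquad∎$$
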